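# Polynomial Time Approximation Schemes for the Bi-Criteria Multiple Knapsack Problem with Grouped Items

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, a group earns its reward only when all of its items are packed. Castillo-Zunino and Keskinocak reach the optimal reward in pseudo-polynomial time while overloading knapsacks by at most half of the largest capacity, or a third of it when capacities are equal. For every fixed $\varepsilon\in(0,1]$ and arbitrary capacities, we give a deterministic polynomial time algorithm that earns at least the optimal reward and overloads each knapsack by at most $\varepsilon$ times *its own* capacity. The exponent of its running time is $O(\varepsilon^{-1}\log(2/\varepsilon))$. When overloads are measured against the largest capacity, a second algorithm has exponent $O(1/\varepsilon)$. Both exponents are optimal up to constant factors, provided that the running time exponent of $q$-SUM grows linearly with $q$.

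## 1 Introduction

The *Multiple Knapsack Problem with Grouped Items* (GMKP) asks for the most rewarding collection of groups whose items can be packed into a given set of knapsacks. A group may be spread over several knapsacks, but it cannot be packed in part. The *bi-criteria* version (bi-GMKP), introduced by Castillo-Zunino and Keskinocak (2020), allows capacities to be exceeded and treats the overload as a second objective.

Their motivating application is therapy scheduling, where knapsacks are days, groups are patients, items are sessions, and overload is overtime. When days differ in length, it matters how overtime is measured. An amount that is minor on the longest day can be several times the length of a short one.

When every group is a single item, the problem has a polynomial time approximation scheme (Chekuri and Khanna, 2005). With general groups and strict capacities, no constant ratio is achievable in polynomial time unless $\mathcal P=\mathcal{NP}$ (Chen and Zhang, 2018). Capacity-feasible algorithms for GMKP and related problems therefore restrict the size of the groups (Adany et al., 2016; Chen and Zhang, 2018; Kulik et al., 2019).

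For unrestricted groups, the best guarantees we know of are those of Castillo-Zunino and Keskinocak (2020). Their algorithms earn at least the optimal reward. With $c_{\max}$ denoting the largest capacity, the overload is at most $2c_{\max}$ in polynomial time. In pseudo-polynomial time it is at most $c_{\max}/2$, or $c_{\max}/3$ for equal capacities. The last two algorithms select groups through a *multi-dimensional knapsack* (mKP) relaxation, and the authors show that further constraints of the same form do not improve these bounds.

We reduce the overload of every knapsack $i$ to $\varepsilon c_i$, where $c_i$ is its capacity, in time polynomial for each fixed $\varepsilon$. The reward remains at least optimal, and groups and capacities are unrestricted. Under a hypothesis on $q$-SUM, we also determine the best exponent of the running time up to a constant factor, both for overload $\varepsilon c_i$ and for overload $\varepsilon c_{\max}$.

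The main difficulty is the bound $\varepsilon c_i$. For overload $\varepsilon c_{\max}$, standard rounding leaves a constant number of item sizes. For overload $\varepsilon c_i$ and $n$ items it leaves $\Theta(\log n)$ sizes, and a single group can contain items of all of them. Group selection then becomes an mKP with $d=\Theta(\log n)$ constraints. For an mKP with $k$ variables and slightly relaxed constraints, Brinkop et al. (2026) obtain a running time doubly exponential in $d$, and Bringmann, Kulik and Węgrzycki (2026) obtain $k(\varepsilon^{-1}\log k)^{O(d)}$. Neither is polynomial in our setting. We use a selection procedure whose running time is single-exponential in $d$ and that allows a different precision in each constraint. We then show that GMKP needs only $O(\log n)$ bits of precision in total.

Several ingredients come from earlier work. Trimming lists of partial solutions goes back to approximation schemes for knapsack (Ibarra and Kim, 1975). Bringmann (2017) splits an unknown solution at random, and Jansen and Rohwedder (2019) search near repeated halvings of a target vector. The hash functions are standard (Carter and Wegman, 1979), as is the use of stopping times on a binary tree. Our item assignment follows Hochbaum and Shmoys (1988). The lower bounds split numbers into digits as in Abboud, Lewi and Williams (2014); Kulik and Shachnai (2010) gave an earlier reduction from $q$-SUM to mKP.

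Section 2 gives the definitions and summarizes the guarantees. Section 3 develops the group selection procedure, and Section 4 proves the main theorem. Section 5 treats overloads measured against $c_{\max}$, and Section 6 concludes. The appendices contain the item assignment algorithm and the hard instances.

## 2 bi-GMKP Definition and Approximation Algorithms

An instance $I$ has knapsacks $M=\{1,\dots,m\}$ with capacities $c_i>0$, and items $N=\{1,\dots,n\}$ with weights $w_j>0$. The items are partitioned into nonempty groups $G_l$, $l\in K=\{1,\dots,k\}$, with rewards $p_l>0$. All numbers are rational, and $|I|$ is the encoding length.

A *solution* selects a set $S\subseteq K$ and assigns every item of the selected groups, and no other item, to a knapsack. Its reward is $p(S)=\sum_{l\in S}p_l$; we write sums of other group data in the same way. The *load* of a knapsack is the weight assigned to it. A set $S$ is *feasible* if it has an assignment in which no load exceeds its capacity. Let $v^*$ be the largest reward of a feasible set.

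**Definition 1.** An algorithm is an **$(\alpha,\beta)$-approximation algorithm** if its solutions have reward at least $\alpha v^*$ and load at most $c_i+\beta c_{\max}$ in every knapsack $i$. It is a **relative $(\alpha,\beta)$-approximation algorithm** if, moreover, the load of every knapsack $i$ is at most $(1+\beta)c_i$.

The first notion is that of Castillo-Zunino and Keskinocak. Our algorithms use the following normalizations.

- We scale so that $c_{\max}=1$, and delete every group with an item heavier than $1$.
- We assume $n\ge2$, since other instances are trivial.
- We assume $m\le n$, since a feasible set can always be packed into the $n$ largest knapsacks.

Throughout, $\varepsilon\in(0,1]$ is rational, $\log$ has base 2, and $\mathbf 1$ is the all-ones vector. Vector inequalities and ceilings are coordinatewise.

**Definition 2.** In **$q$-SUM** we are given $k$ integers in $[-k^{2q},k^{2q}]$ and must decide whether $q$ of them add up to zero. The **weak SUM hypothesis** states that there is a $\gamma>0$ such that, for every sufficiently large $q$, this problem has no $O(k^{\gamma q})$ time algorithm.

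The best known exponents for $q$-SUM are about $q/2$ (see Bringmann et al., 2026). The hypothesis is used only in parts (iii) of Theorems 1 and 2.

**Table 1: Guarantees for bi-GMKP. Every algorithm earns at least $v^*$.**

| Algorithm | Capacities | Overload of knapsack $i$ | Running time |
|---|---|---|---|
| Castillo-Zunino and Keskinocak | arbitrary | $2c_{\max}$ | polynomial |
| Castillo-Zunino and Keskinocak | arbitrary | $c_{\max}/2$ | pseudo-polynomial |
| Castillo-Zunino and Keskinocak | equal | $c_{\max}/3$ | pseudo-polynomial |
| Algorithm 2 (Theorem 1) | arbitrary | $\varepsilon c_i$ | $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}\lvert I\rvert^{O(1)}$ |
| Algorithm 3 (Theorem 2) | arbitrary | $\varepsilon c_{\max}$ | $f(\varepsilon)\,n^{O(1/\varepsilon)}\lvert I\rvert^{O(1)}$ |

A $(1,0)$-approximation algorithm would solve GMKP, which is strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, some overload is therefore necessary even in pseudo-polynomial time.

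## 3 Group Selection for an mKP with Many Constraints

In this section each group $l$ has a vector $a_l\in\mathbb Q_{\ge0}^d$, with coordinates $t=0,\dots,d-1$. We are also given a vector $B$ of positive integers. Put $P=\prod_t(1+B_t)$, so that $P\ge2^d$. In time polynomial in $k$ and $P$, we want to match the reward of any set $S^*$ with $a(S^*)\le B$, up to a constant error in each coordinate.

We merge lists of partial solutions along a binary tree. Rounding at every node would give an error that grows with the height of the tree. To avoid this, we distribute the groups by hashing. Most nodes then split the vector of $S^*$ almost evenly, and few nodes need lossy rounding.

### 3.1 Tree, Budgets and Algorithm

Ignore all groups with $a_l\not\le B$. Let $L=\max\{1,\lceil\log k\rceil\}$, so that $k\le2^L\le2k$. Put $\mu_l=\frac1d\sum_ta_{lt}/B_t\le1$. Let $\nu_l$ be the smallest number in $\{1,\frac12,\dots,2^{-L}\}$ that is at least $\mu_l$. Since $\nu_l\le2\mu_l+2^{-L}$,
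$$\nu(S^*)\le3\qquad\text{whenever }a(S^*)\le B.\tag{1}$$

The nodes of the tree are the binary strings $\sigma$ of length $|\sigma|\le L$. The root is the empty string, and an inner node $\sigma$ has children $\sigma0$ and $\sigma1$.

Identify the strings of length $L$ with the field of $2^L$ elements, and $K$ with a subset of this field. A *hash function* is a map $\chi(l)=\chi_1l+\chi_0$ with coefficients in the field. There are at most $4k^2$ of them. For uniformly random coefficients, the values $\chi(l)$ are uniform and pairwise independent. Given $\chi$, group $l$ is *stored* at the node formed by the first $\log(1/\nu_l)$ bits of $\chi(l)$.

**Definition 3.** Put $s_{th}=8^{-h}/B_t$. Let $Y$ be the set of vectors $y\ge0$ such that

- $\sum_ty_t/B_t\le13d$, and
- there are integers $h_t\ge0$ with $\sum_th_t\le d$ for which every $y_t$ is a multiple of $s_{th_t}$.

The set of **budgets** is
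$$\mathcal U=\left\{2^{-L}(uy+u'\mathbf 1):\ y\in Y,\ u\in\{1,\dots,4\cdot2^L\},\ u'\in\{0,\dots,552\cdot2^L\}\right\}.$$
For a list $\mathcal F$ of subsets of $K$, the operation $\operatorname{Trim}(\mathcal F)$ keeps, for each $U\in\mathcal U$, one set of largest reward among the sets $S\in\mathcal F$ with $a(S)\le U$, if there is any.

> **Algorithm 1: Group selection for mKP**
>
> **Input:** vectors $a_l$, rewards $p_l$, bounds $B$.
> **Output:** a list of subsets of $K$.
>
> 1. For each hash function, process the nodes $\sigma$ from the leaves to the root:
>    - If $\sigma$ is a leaf, set $\mathcal F_\sigma\gets\operatorname{Trim}(\{\emptyset\})$. Otherwise set $\mathcal F_\sigma\gets\operatorname{Trim}(\{S\cup S':S\in\mathcal F_{\sigma0},\,S'\in\mathcal F_{\sigma1}\})$.
>    - For each group $l$ stored at $\sigma$, set $\mathcal F_\sigma\gets\operatorname{Trim}(\mathcal F_\sigma\cup\{S\cup\{l\}:S\in\mathcal F_\sigma\})$.
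> 2. Return the union of the root lists over all hash functions.

**Proposition 1.** *(i) For every $S^*\subseteq K$ with $a(S^*)\le B$, the list returned by Algorithm 1 contains a set $S$ with $p(S)\ge p(S^*)$ and $a(S)\le a(S^*)+600\cdot\mathbf 1$. (ii) The algorithm uses $(kP)^{O(1)}$ arithmetic operations.*

### 3.2 Analysis

Fix $S^*$ with $a(S^*)\le B$. Given a hash function, let $S_\sigma$ consist of the groups of $S^*$ stored at $\sigma$ or below it. Let $\kappa_\sigma$ count those stored at $\sigma$ itself. Define
$$A_\sigma=2^{|\sigma|}a(S_\sigma),\qquad\omega_\sigma=2^{|\sigma|}\nu(S_\sigma),\qquad Q_\sigma=\lfloor\omega_\sigma\rfloor+1.$$
By the definition of $\nu_l$ and by (1),
$$\kappa_\sigma\le\omega_\sigma\le3\cdot2^{|\sigma|},\qquad\sum_tA_{\sigma t}/B_t\le d\,\omega_\sigma.\tag{2}$$
For an inner node put $\Delta_\sigma=(A_{\sigma0}-A_{\sigma1})/2$. If $\kappa_\sigma=0$, then
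$$A_{\sigma0}=A_\sigma+\Delta_\sigma,\qquad A_{\sigma1}=A_\sigma-\Delta_\sigma.\tag{3}$$
The following two quantities measure how unevenly $S^*$ is distributed:
$$\Phi=\frac1d\sum_t\sum_{h\ge0}4^h\sum_{\sigma\text{ inner}}2^{-|\sigma|}\min\{s_{th}^2,\Delta_{\sigma t}^2\},\qquad\Psi=\sum_{\sigma:\ \omega_\sigma>4}2^{-|\sigma|}\omega_\sigma^2.$$

**Lemma 1.** *Some hash function satisfies $30\Phi+2\Psi\le432$.*

*Proof of Lemma 1:* It suffices to show that a random hash function has $\mathbb E\Phi\le8$ and $\mathbb E\Psi\le96$.

Fix a coordinate $t$, a number $s>0$, and an inner node $\sigma$ of depth $i$. We have
$$\Delta_{\sigma t}=\sum_{l\in S^*:\ \nu_l<2^{-i}}2^ia_{lt}\,\xi_l,$$
where $\xi_l$ is $1$ if $\chi(l)$ begins with $\sigma0$, is $-1$ if it begins with $\sigma1$, and is $0$ otherwise. The $\xi_l$ are pairwise independent, with $\mathbb E\xi_l=0$ and $\mathbb E\xi_l^2=2^{-i}$.

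Call an index $l$ of this sum *big* if $2^ia_{lt}>s$. Whether or not some big index has $\xi_l\ne0$,
$$\min\{s^2,\Delta_{\sigma t}^2\}\le s^2\sum_{l\text{ big}}\xi_l^2+\Big(\sum_{l\text{ not big}}2^ia_{lt}\xi_l\Big)^2.$$
The expectation of the right side is at most $\sum_{l\in S^*}\min\{2^{-i}s^2,2^ia_{lt}^2\}$.

For $a>0$, splitting into two geometric series at $2^i=s/a$ gives $\sum_{i\ge0}\min\{2^{-i}s^2,2^ia^2\}\le4sa$. This also holds for $a=0$. Since depth $i$ has $2^i$ nodes,
$$\mathbb E\sum_{\sigma\text{ inner}}2^{-|\sigma|}\min\{s^2,\Delta_{\sigma t}^2\}\le4s\sum_{l\in S^*}a_{lt}\le4sB_t.$$
Taking $s=s_{th}$ gives $\mathbb E\Phi\le\sum_{h\ge0}4^h\cdot4\cdot8^{-h}=8$.

Now let $\sigma$ be any node of depth $i$. By (1) and pairwise independence,
$$\mathbb E\omega_\sigma\le3,\qquad\operatorname{Var}\omega_\sigma\le\sum_{l\in S^*:\ \nu_l\le2^{-i}}2^i\nu_l^2.$$
If $\omega_\sigma>4$, then $\omega_\sigma-\mathbb E\omega_\sigma\ge\omega_\sigma/4$. Hence
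$$\mathbb E\Psi\le16\sum_{l\in S^*}\nu_l^2\sum_{i\ge0:\ 2^i\le1/\nu_l}2^i\le32\,\nu(S^*)\le96.\qquad\square$$

Fix a hash function as in Lemma 1. The next lemma identifies the nodes at which rounding is allowed to lose something.

**Lemma 2.** *There are vectors $y_\sigma$ and a set of nodes, called breaks, with the following properties.*

*(a) Every node has $y_\sigma\ge A_\sigma$. The root and the children of breaks have $y_\sigma\le A_\sigma+5\cdot\mathbf 1$.*

*(b) A node $\sigma$ that is not a break is an inner node with $\kappa_\sigma=0$, $y_\sigma\in Y$, and $y_\sigma=(y_{\sigma0}+y_{\sigma1})/2$.*

*(c) $\sum_{\sigma\text{ a break}}2^{-|\sigma|}(5+Q_\sigma^2)\le552$.*

*Proof of Lemma 2:* We work from the root down. Besides $y_\sigma$, each node receives a *phase* $h_{\sigma t}$ and a *drift* $X_{\sigma t}$ in each coordinate.

- If $\sigma$ is the root or a child of a break, set $y_{\sigma t}=\lceil A_{\sigma t}\rceil+4$ and $h_{\sigma t}=X_{\sigma t}=0$.
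- Declare $\sigma$ a break if it is a leaf, or $\kappa_\sigma>0$, or $\omega_\sigma>4$, or $\sum_th_{\sigma t}>d$.
- If $\sigma$ is not a break, define the data of its children as follows, separately for each $t$.

Write $h=h_{\sigma t}$. Round $\Delta_{\sigma t}$ toward zero to a multiple $\Delta'$ of $s_{th}$, and let $r=\Delta_{\sigma t}-\Delta'$. Then
$$r^2\le\min\{s_{th}^2,\Delta_{\sigma t}^2\}.\tag{4}$$
Child $\sigma0$ receives the value $y_{\sigma t}+\Delta'$ and the tentative drift $X_{\sigma t}+r$. Child $\sigma1$ receives $y_{\sigma t}-\Delta'$ and $X_{\sigma t}-r$. If a child's tentative drift has absolute value below $2^{-h}$, the child keeps that drift and has phase $h$. Otherwise a *phase change* occurs, and the child has phase $h+1$ and drift $0$.

(a) At the root and at children of breaks, $y_{\sigma t}-A_{\sigma t}\in[4,5)$. Follow a path down from such a node, at most as far as the first break. By (3), the increments of $A_{\sigma t}-y_{\sigma t}$ are the terms $\pm r$ that are added to the drift. Their total during phase $h$ has absolute value below $2^{-h}+s_{th}\le2^{1-h}$. Their total over all phases therefore has absolute value below $4$. Thus every node satisfies
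$$0<y_{\sigma t}-A_{\sigma t}<9.\tag{5}$$

(b) Only $y_\sigma\in Y$ needs proof. Each $y_{\sigma t}$ is a multiple of $s_{th}$ for $h=h_{\sigma t}$, because it starts as an integer and the grids of successive phases are nested. Since $\sigma$ is not a break, $\sum_th_{\sigma t}\le d$ and $\omega_\sigma\le4$. By (2) and (5), $\sum_ty_{\sigma t}/B_t\le4d+9d$.

(c) Follow a uniformly random path from the root to a leaf. It visits $\sigma$ with probability $2^{-|\sigma|}$. For a fixed $t$, consider the following potential at the current node $\sigma$:
$$Z=(\text{number of phase changes in coordinate }t\text{ so far})+4^{h_{\sigma t}}X_{\sigma t}^2.$$
Initially $Z=0$, and a step from a break does not increase $Z$.

In a step from any other node, the tentative drift is $X_{\sigma t}\pm r$ with equal probabilities. This raises the second term by $4^hr^2$ in expectation. A phase change then adds $1$ to the first term and removes at least $1$ from the second. By (4), the expected number of phase changes on the whole path, summed over all $t$, is therefore at most $d\Phi$.

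A node on the path with $\sum_th_{\sigma t}>d$ is a break, and more than $d$ phase changes have occurred since the previous break, or since the root if there is none. The expected number of such nodes on the path is thus at most $\Phi$. Equivalently, their weights $2^{-|\sigma|}$ add up to at most $\Phi$.

The leaves have total weight $1$. The nodes with $\kappa_\sigma>0$ have total weight at most $\nu(S^*)\le3$. A break with $\omega_\sigma\le4$ is of one of these three kinds and has $5+Q_\sigma^2\le30$. A break with $\omega_\sigma>4$ has $5+Q_\sigma^2\le5+(\omega_\sigma+1)^2\le2\omega_\sigma^2$. The sum in (c) is therefore at most $30(4+\Phi)+2\Psi\le552$. $\square$

*Proof of Proposition 1:* (i) Say that a list *covers* $(T,U)$ if it contains a set $S$ with $p(S)\ge p(T)$ and $a(S)\le U$. If $U\in\mathcal U$, trimming preserves this property.

Let $\lambda_\sigma$ be the part of the sum in Lemma 2(c) that comes from $\sigma$ and its descendants. It is a multiple of $2^{-L}$ in $[0,552]$. We prove by induction from the leaves that the final list at $\sigma$ covers
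$$\big(S_\sigma,\ 2^{-|\sigma|}y_\sigma+\lambda_\sigma\mathbf 1\big).\tag{6}$$

Suppose that $\sigma$ is not a break. By Lemma 2(b), $S_\sigma$ is the disjoint union of $S_{\sigma0}$ and $S_{\sigma1}$. Also, the vector in (6) is the sum of the children's vectors, and it belongs to $\mathcal U$. Hence the list of unions covers (6), and every trim at $\sigma$ preserves this.

Suppose that $\sigma$ is a break, and put $\eta=2^{-|\sigma|}Q_\sigma$. By (2), $2^L\eta$ is a positive integer that is at most $4\cdot2^L$. For $T\subseteq S_\sigma$, the integer vector $z=\lceil a(T)/\eta\rceil$ satisfies
$$\sum_tz_t/B_t\le d\,\omega_\sigma/Q_\sigma+d\le2d,$$
so $z\in Y$. For every multiple $\lambda$ of $2^{-L}$ in $[0,552]$, the vector $\eta z+\lambda\mathbf 1$ is therefore a budget. It lies between $a(T)+\lambda\mathbf 1$ and $a(T)+(\lambda+\eta)\mathbf 1$. Consequently, a list that covers $(T,a(T)+\lambda\mathbf 1)$ still covers $(T,a(T)+(\lambda+\eta)\mathbf 1)$ after *any number* of insertions and trims.

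Before the first trim at $\sigma$, the list covers $(T,a(T)+\lambda\mathbf 1)$ with
$$T=S_{\sigma0}\cup S_{\sigma1},\qquad\lambda=\lambda_{\sigma0}+\lambda_{\sigma1}+5\cdot2^{-|\sigma|},$$
by induction and Lemma 2(a). At a leaf, take $T=\emptyset$ and $\lambda=0$ instead.

Whenever the algorithm processes a group of $S^*$, add that group to $T$ and to the covering set. We lose $\eta$ once for the initial $T$ and once for each of these $\kappa_\sigma$ additions. By (2), $(\kappa_\sigma+1)\eta\le2^{-|\sigma|}Q_\sigma^2$, so $\lambda$ never exceeds $\lambda_\sigma$. The final list thus covers $(S_\sigma,a(S_\sigma)+\lambda_\sigma\mathbf 1)$. This implies (6), because $y_\sigma\ge A_\sigma$.

At the root, (6) and Lemma 2(a) give a set with $p(S)\ge p(S^*)$ and $a(S)\le a(S^*)+557\cdot\mathbf 1$.

(ii) At most $2^{r+d}$ vectors in $\mathbb Z_{\ge0}^d$ have coordinate sum at most $r$. To list $Y$, first choose the numbers $h_t$, in at most $2^{2d}$ ways. Next choose the numbers $\lfloor y_t/B_t\rfloor$, in at most $2^{14d}$ ways. This leaves $8^{h_t}B_t^2$ choices for each $y_t$. Hence
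$$|Y|\le2^{19d}\prod_tB_t^2\le P^{21},\qquad|\mathcal U|=O(k^2P^{21}).$$
For each of the $O(k^2)$ hash functions, the algorithm trims $O(k)$ lists of $O(|\mathcal U|^2)$ sets. $\square$

## 4 mKP Based Polynomial Time Approximation Algorithm for bi-GMKP

Let $\delta=1/\lceil7/\varepsilon\rceil$. If $n<1/\delta$, we solve GMKP exactly by trying all $(m+1)^n\le(n+1)^{1/\delta}$ assignments. From now on, $n\ge1/\delta$.

Put $x_t=(1+\delta)^{-t}$. Let $g$ and $d$ be the least integers with $x_g\le\delta$ and $x_d\le\delta/n$. Then $g\le d$ and
$$g=\Theta(\delta^{-1}\log(1/\delta)),\qquad d=O(\delta^{-1}\log n).\tag{7}$$
Item $j$ has *class* $t\in\{0,\dots,d-1\}$ and *rounded weight* $x_t$ if $x_{t+1}<w_j\le x_t$. The remaining items are *tiny*; together they weigh at most $\delta$. Let
$$V_t=\sum_{i:\ c_i\ge x_t}c_i,\qquad\text{so that}\qquad1\le V_0\le V_1\le\dots\le n.$$

An item of class $t\ge g$ takes at most a $\delta$ fraction of any knapsack counted in $V_{t-g}$. These knapsacks can therefore absorb some surplus of class $t$. The next definition shares this room among the classes.

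**Definition 4.** For integers $e\ge0$, let
$$T_e=\{t:\ g\le t<d,\ \ 2^e\le V_{t-g}<2^{e+1}\}.$$
The **tolerance** of class $t$ is $\tau_t=x_t/2$ if $t<g$, and $\tau_t=\delta2^e/|T_e|$ if $t\in T_e$. If group $l$ has $n_{lt}$ items of class $t$, its vector has coordinates $a_{lt}=x_tn_{lt}/\tau_t$.

**Lemma 3.** *Suppose that $S^*$ is feasible and $a(S)\le a(S^*)+\mathbf 1$. Then the non-tiny items of $S$, with their rounded weights, fit into capacities $(1+4\delta)c_i$.*

*Proof of Lemma 3:* Take a feasible assignment of $S^*$. In each class, put as many items of $S$ as possible into the places of distinct items of $S^*$ of that class. The rounded load of knapsack $i$ is then at most $(1+\delta)c_i$.

Call the remaining non-tiny items of $S$ *surplus*. The surplus of class $t$ has rounded weight at most $\tau_t$. In particular, there is none for $t<g$.

Place the surplus items in increasing order of class. When an item of class $t\in T_e$ is considered, the surplus already placed has rounded weight at most
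$$\sum_{t'=g}^t\tau_{t'}\le\delta(1+2+\dots+2^e)<2\delta V_{t-g}.$$
So some knapsack with $c_i\ge x_{t-g}$ holds less than $2\delta c_i$ of surplus. Put the item there. Its rounded weight is $x_t=x_gx_{t-g}\le\delta c_i$, so no knapsack ever holds more than $3\delta c_i$ of surplus. $\square$

Some classes must be counted exactly. The next lemma shows that the total precision is nevertheless small. Define
$$\Gamma=d+(2g+1)\lceil\log(2n+1)\rceil+d\left\lceil\log\Big(1+\frac{4g+12}{\delta}\Big)\right\rceil.$$
By (7), $\Gamma=O(g\log n)$.

**Lemma 4.** *For every feasible $S^*$ there are integers $b_t\ge0$ with $\sum_tb_t\le\Gamma$ and $a_t(S^*)\le2^{b_t}$ for all $t$.*

*Proof of Lemma 4:* Take $b_t=\lceil\log(1+a_t(S^*))\rceil$. The ceilings add at most $d$, so it remains to bound $\sum_t\log(1+a_t(S^*))$. For $t<g$ we have $a_t(S^*)\le2n$, and these classes contribute at most $g\log(2n+1)$.

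Let $W_t$ be the rounded weight of the class $t$ items of $S^*$. Items of classes $0,\dots,t$ are heavier than $x_{t+1}$, so a feasible assignment puts them into knapsacks counted in $V_{t+1}$. Hence
$$W_0+\dots+W_t\le(1+\delta)V_{t+1}\le2V_{t+1}.\tag{8}$$
Put $\rho_t=W_t/V_{t+1}\le2$. For $t\in T_e$ we have $2^e>V_{t-g}/2$, and therefore
$$1+a_t(S^*)=1+\frac{|T_e|W_t}{\delta2^e}\le\frac{V_{t+1}}{V_{t-g}}\Big(1+\frac{2|T_e|\rho_t}{\delta}\Big).\tag{9}$$

Consider the first factor in (9). The sum $\sum_{t=g}^{d-1}\log(V_{t+1}/V_{t-g})$ counts each increment $\log V_{r+1}-\log V_r$ at most $g+1$ times. It is therefore at most $(g+1)\log n$.

For the second factor, fix a nonempty $T_e$ and let $t'$ be its largest element. By (8), the classes $t\in T_e$ with $t\le t'-g-1$ have total rounded weight at most $2V_{t'-g}<2^{e+2}$. Each of them has $V_{t+1}\ge2^e$, so their values $\rho_t$ add up to at most $4$. At most $g+1$ classes of $T_e$ remain. Thus $\sum_{t\in T_e}\rho_t\le2g+6$, and concavity of the logarithm gives
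$$\sum_{t\in T_e}\log\Big(1+\frac{2|T_e|\rho_t}{\delta}\Big)\le|T_e|\log\Big(1+\frac{4g+12}{\delta}\Big).$$
Since $\sum_e|T_e|\le d$, all contributions together are at most $\Gamma$. $\square$

For item assignment we use a version of the dual approximation of Hochbaum and Shmoys (1988). Appendix A proves it with the running time that we need.

**Lemma 5.** *Consider at most $n$ items with weights in $\{x_0,\dots,x_{d-1}\}$, and $m\le n$ capacities $c_i'$. There is a procedure with $n^{O(g)}$ arithmetic operations that either fails or assigns all items with loads at most $(1+\delta)c_i'$. It does not fail if the items fit into the capacities $c_i'$.*

> **Algorithm 2: mKP based approximation algorithm for bi-GMKP**
>
> **Input:** bi-GMKP instance and $\varepsilon$.
> **Output:** selected groups and an assignment of their items.
>
> 1. If $n<1/\delta$, return an optimal GMKP solution found by enumeration.
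>
> **Group selection:**
>
> 2. For every $b\in\mathbb Z_{\ge0}^d$ with $\sum_tb_t\le\Gamma$, run Algorithm 1 on the vectors $600a_l$ with bounds $B_t=600\cdot2^{b_t}$. Collect all returned sets.
>
> **Item assignment:**
>
> 3. For each collected set, apply Lemma 5 to its rounded non-tiny items, with $c_i'=(1+4\delta)c_i$.
> 4. Among the sets for which the procedure succeeds, take one of largest reward. Add its tiny items to a largest knapsack and return the solution.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 2 (i) is a relative $(1,\varepsilon)$-approximation algorithm, and (ii) runs in deterministic time $n^{O(\varepsilon^{-1}\log(2/\varepsilon))}|I|^{O(1)}$. (iii) Under the weak SUM hypothesis, and for all sufficiently small $\varepsilon$, every relative $(1,\varepsilon)$-approximation algorithm with running time $O(|I|^\theta)$ has $\theta=\Omega(\varepsilon^{-1}\log(1/\varepsilon))$.*

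*Proof of Theorem 1:* (i) Assume $n\ge1/\delta$, and let $S^*$ be an optimal feasible set. For the vector $b$ of Lemma 4, Proposition 1 yields a collected set $S$ with $p(S)\ge v^*$ and $a(S)\le a(S^*)+\mathbf 1$. By Lemmas 3 and 5, item assignment succeeds for $S$. The returned reward is therefore at least $v^*$.

In the returned solution, the non-tiny items in knapsack $i$ weigh at most $(1+\delta)(1+4\delta)c_i$. The tiny items add at most $\delta$, and only to a knapsack of capacity $1$. Since $\delta\le1/7$, every load is at most
$$(1+6\delta+4\delta^2)c_i\le(1+7\delta)c_i\le(1+\varepsilon)c_i.$$

(ii) There are at most $2^{\Gamma+d}=n^{O(g)}$ vectors $b$. Each has $P\le601^d2^\Gamma=n^{O(g)}$. By Proposition 1, group selection takes $n^{O(g)}$ operations and produces $n^{O(g)}$ sets. Item assignment takes $n^{O(g)}$ operations per set. Since $1/\delta\le n$, all numbers involved have encoding length polynomial in $|I|$. The bound now follows from (7).

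(iii) Apply Proposition 2(a) in Appendix B with the largest $q$ such that $2q+2\le\ln(1/\varepsilon)/(2\varepsilon)$. For small $\varepsilon$, the hypothesis gives $3\theta>\gamma q$. $\square$

## 5 Approximation Algorithm for Overloads Measured Against the Largest Capacity

Algorithm 2 is in particular a $(1,\varepsilon)$-approximation algorithm. For this weaker guarantee, the logarithm can be removed from the exponent. We count items exactly in a few wide classes, and only approximately in many narrow ones.

In this section, $\delta=1/\lceil6/\varepsilon\rceil$, $L=\max\{1,\lceil\log k\rceil\}$, and $\eta=\delta/L$. An item is *light* if $w_j\le\delta$, and *heavy* otherwise. A heavy item has *coarse class* $\lceil w_j/\delta\rceil$ and *fine class* $\lceil w_j/\delta^2\rceil$. Since $1/\delta$ is an integer, each fine class lies within one coarse class. Let $n_t(S)$ count the items of $S$ in fine class $t$.

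**Definition 5.** The **signature** of $S\subseteq K$ records the number of its items in each coarse class, and the sum of $\lceil nw_j/\delta\rceil$ over its light items. Two sets are **similar** if they have the same signature and, for every fine class $t$, their counts $n_t$ are both zero or lie in a common interval $[(1+\eta)^r,(1+\eta)^{r+1})$ with $r\in\mathbb Z_{\ge0}$.

**Lemma 6.** *Suppose that $S^*$ is feasible, that $S$ has the same signature, and that $n_t(S)\ge(1-\delta)n_t(S^*)$ for every fine class $t$. Then the items of $S$ fit into capacities $c_i+4\delta$.*

*Proof of Lemma 6:* Fix a feasible assignment of $S^*$, and put
$$D_t=\max\{0,n_t(S^*)-n_t(S)\}\le\delta n_t(S^*).$$
Each knapsack holds fewer than $1/\delta$ heavy items. For any set $F$ of fine classes, the items of $S^*$ in these classes therefore occupy at least $\delta\sum_{t\in F}n_t(S^*)\ge\sum_{t\in F}D_t$ knapsacks. By Hall's theorem, applied with $D_t$ copies of class $t$, we can mark $D_t$ items of each class $t$ so that no knapsack holds two marked items.

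Replace the unmarked heavy items by distinct items of $S$ from the same fine classes. Each replacement adds at most $\delta^2$, so each load grows by at most $\delta$. In each coarse class, the number of unplaced items of $S$ now equals the number of marked items, because the signatures agree. Replacing the marked items by them adds at most another $\delta$ to each load.

Let $r_i$ be the light weight of $S^*$ in knapsack $i$, and remove these light items. By the signatures, the light items of $S$ weigh at most $\sum_ir_i+\delta$. Go through the knapsacks, adding light items of $S$ to knapsack $i$ until their weight there reaches $r_i+\delta$ or none is left. This places all of them, and knapsack $i$ receives at most $r_i+2\delta$. $\square$

We use the following result of Jansen (2010). Given job sizes and machine speeds, a schedule whose makespan is at most $1+\delta$ times the minimum can be found deterministically in time $2^{O(\delta^{-2}\log^3(1/\delta))}$ times a polynomial in the input length.

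> **Algorithm 3: Signature based approximation algorithm for bi-GMKP**
>
> **Input:** bi-GMKP instance and $\varepsilon$.
> **Output:** selected groups and an assignment of their items.
>
> **Group selection:**
>
> 1. Make the groups the leaves of a binary tree of height at most $L$. Give leaf $l$ the list $\{\emptyset,\{l\}\}$.
> 2. At each inner node, form all unions of one set from each child's list. Keep one set of largest reward from each similarity class.
>
> **Item assignment:**
>
> 3. For each set in the root list, run Jansen's algorithm with its items as jobs and machine speeds $c_i+4\delta$.
> 4. Among the schedules with makespan at most $1+\delta$, return one of largest reward.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, Algorithm 3 (i) is a $(1,\varepsilon)$-approximation algorithm, and (ii) runs in deterministic time $f(\varepsilon)\,n^{O(1/\varepsilon)}|I|^{O(1)}$ for a computable function $f$. (iii) Under the weak SUM hypothesis, and for all sufficiently small $\varepsilon$, every $(1,\varepsilon)$-approximation algorithm with running time $O(|I|^\theta)$ has $\theta=\Omega(1/\varepsilon)$, even for equal capacities.*

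*Proof of Theorem 2:* (i) Let $S^*$ be optimal. Signatures, rewards and counts are additive over disjoint unions. Replacing a set by a similar one reduces each count $n_t$ by a factor of at most $1+\eta$.

Consider a node of height $h$, and let $T$ be the part of $S^*$ below it. By induction on $h$, its list contains a set $S$ with the signature of $T$, with $p(S)\ge p(T)$, and with $n_t(S)\ge(1+\eta)^{-h}n_t(T)$ for all $t$.

Since $(1+\eta)^{-L}\ge\exp(-\delta)\ge1-\delta$, Lemma 6 applies to this set at the root. Its minimum makespan is at most $1$, so it qualifies in step 4. The returned reward is thus at least $v^*$. Every returned load is at most
$$(1+\delta)(c_i+4\delta)\le c_i+5\delta+4\delta^2\le c_i+\varepsilon.$$

(ii) There are at most $(n+1)^{1/\delta}(n^2+1)$ signatures. Each is shared by at most $(2+\log_{1+\eta}n)^{1/\delta^2}$ similarity classes. Since $\log_{1+\eta}n=O(\delta^{-1}\log^2n)$, this last number is at most $n$ times a computable function of $\delta$. The algorithm forms pairwise unions at fewer than $k$ nodes, and runs Jansen's algorithm once per set in the root list.

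(iii) Apply Proposition 2(b) in Appendix B with the largest $q$ such that $2q+2\le1/(6\varepsilon)$. $\square$

## 6 Concluding Remarks

For every fixed $\varepsilon>0$, the optimal GMKP reward can be reached in polynomial time with each knapsack loaded to at most $1+\varepsilon$ times its capacity. The bounds $1/2$ and $1/3$ of Castillo-Zunino and Keskinocak, which are tight for their algorithms, are therefore not limits of the problem. Under the weak SUM hypothesis, the best exponent is $\Theta(1/\varepsilon)$ for overload $\varepsilon c_{\max}$ and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ for overload $\varepsilon c_i$, as $\varepsilon\to0$.

These are worst-case results. The constants in Algorithm 2 are large, and we have not carried out a computational study. It remains open whether comparable guarantees can be obtained at practical speeds.

## Appendix A: Item Assignment Algorithm

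*Proof of Lemma 5:* Order the knapsacks so that $c_1'\le\dots\le c_m'$. An item of weight $x$ is *small for $i$* if $x\le\delta c_i'$, and *large for $i$* if $\delta c_i'<x\le c_i'$. No item is small for $0$. Since $x_g\le\delta$, at most $g$ distinct weights are large for any one knapsack.

A *run* chooses, for $i=1,\dots,m$, some previously unchosen items that are large for $i$ and have total weight $z_i\le c_i'$. Let $u_i$ be the weight of the unchosen items that are small for $i$ but not for $i-1$. Define
$$R_0=0,\qquad R_i=\max\{0,\ R_{i-1}+u_i-(c_i'-z_i)\}.$$
The run *succeeds* if $R_m=0$ and every unchosen item is small for $m$.

Suppose that the items fit into the capacities $c_i'$, and fix such a packing. At step $i$, choose the items of knapsack $i$ that are large for it. We claim that $R_i$ is at most the weight of the items that are small for $i$ and lie in knapsacks after $i$. Indeed, the items counted in $u_i$ lie in knapsack $i$ or later. By induction, $R_{i-1}+u_i$ is at most the weight of the items that are small for $i$ and lie in knapsack $i$ or later. Those in knapsack $i$ weigh at most $c_i'-z_i$, which proves the claim. Hence $R_m=0$. Every unchosen item is small for its own knapsack, and so for $m$. The run therefore succeeds.

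Conversely, take a successful run and maintain a pool of items. At step $i$, add the items counted in $u_i$ to the pool, and put the chosen items into knapsack $i$. Then move pool items into knapsack $i$ until its load reaches $c_i'$ or the pool is empty. Pool items are small for $i$, so the load is at most $(1+\delta)c_i'$. By induction, the pool weighs at most $R_i$ after step $i$. Hence all items are assigned.

It remains to search for a successful run. After step $i$, all items heavier than $c_i'$ are unchosen, and the items that are small for $i$ affect later steps only through $R_i$. Let the *state* list the number of unchosen items of each weight that is large for $i$. The recurrence is monotone in $R_{i-1}$, so it suffices to keep one partial run with the smallest $R_i$ for each state. Each step has at most $(n+1)^g$ states, and each state has at most $(n+1)^g$ continuations. This dynamic program finds a successful run, if one exists, in $n^{O(g)}$ operations. $\square$

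## Appendix B: Hard Instances

The following reduction does not depend on any hypothesis.

**Proposition 2.** *Fix $q\ge2$, $\theta\ge1$ and $\varepsilon$, and let $d=2q+2$. Then $q$-SUM on $k$ integers can be solved in time $O(k^{3\theta})$ in each of the following cases.*

*(a) We have $d\le\ln(1/\varepsilon)/(2\varepsilon)$, and there is a relative $(1,\varepsilon)$-approximation algorithm with running time $O(|I|^\theta)$.*

*(b) We have $d\le1/(6\varepsilon)$, and there is a $(1,\varepsilon)$-approximation algorithm for equal capacities with running time $O(|I|^\theta)$.*

*Proof of Proposition 2:* Assume $k\ge3$, and add $k^{2q}$ to every input integer. The integers now lie in $[0,k^{2q+1})$, and the required sum is $qk^{2q}$. Represent integer $l$ by the vector $a_l\in\mathbb Z_{\ge0}^d$ in which $a_{l0}=1$ and $a_{l1},\dots,a_{l,d-1}$ are its base $k$ digits, least significant first.

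Call $b\in\{0,\dots,qk-1\}^d$ a *target* if
$$b_0=q,\qquad\sum_{t=1}^{d-1}b_tk^{t-1}=qk^{2q}.$$
A set $S$ solves the $q$-SUM instance exactly when $a(S)$ is a target. Given $b_1,\dots,b_{t-1}$, the second equation determines $b_t$ modulo $k$. So there are at most $q^d$ targets, and they can be listed by branching on the coordinates in order.

For each target $b$, we decide with one bi-GMKP instance whether some $S$ has $a(S)=b$. Both constructions below have encoding length $O(k^3)$ for fixed $q$ and $\varepsilon$, which gives the stated running time.

(a) Let $x_t=(1+2\varepsilon)^{-t}$ for $0\le t<d$. All these numbers exceed $\exp(-2\varepsilon d)\ge\varepsilon$. Create $b_t$ knapsacks of capacity $x_t$. Group $l$ has $a_{lt}$ items of weight $x_t$ for each $t$, and its reward is the sum of the *squares* of its item weights.

Consider a nonempty knapsack of capacity $c\le1$ and load at most $(1+\varepsilon)c$. Let $w$ be the weight of its heaviest item.

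- The case $w>c$ is impossible, since then $w\ge(1+2\varepsilon)c$.
- If $w=c$, there is no other item, since every item weighs more than $\varepsilon c$.
- If $w<c$, then $w\le c/(1+2\varepsilon)$. The squared weights add up to at most $w(1+\varepsilon)c<c^2$.

Thus a returned solution has reward at least $\sum_ic_i^2$ only if every knapsack holds a single item whose weight equals its capacity. In that case its groups satisfy $a(S)=b$. Conversely, if some $S$ has $a(S)=b$, then $v^*\ge\sum_ic_i^2$, and the algorithm must return at least this reward.

(b) Create $\sum_tb_t$ knapsacks of capacity $5d$. Group $l$ has $a_{lt}$ items of weight $d+1+t$ for each $t$, and its reward is its total weight. One further *filler group* has $b_t$ items of weight $4d-1-t$ for each $t$. Its reward $H$ is one more than all other rewards together.

All weights are integers and $5d\varepsilon<1$, so the algorithm returns a feasible, and hence optimal, solution. The filler group is feasible on its own, so every optimal solution contains it. Filler items weigh at least $3d$, so each knapsack holds exactly one of them.

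This leaves $b_t$ gaps of size $d+1+t\le2d$ for each $t$, and each gap holds at most one further item. The optimal reward therefore equals $H+\sum_tb_t(d+1+t)$ exactly when some selection fills every gap with an item of the same size. This happens exactly when some $S$ has $a(S)=b$. $\square$

**Corollary 1.** *Unless $\mathrm{FPT}=\mathrm W[1]$, no algorithm that takes $\varepsilon$ as input achieves a $(1,\varepsilon)$-approximation in time $f(\varepsilon)|I|^{O(1)}$ with $f$ computable, even for equal capacities.*

*Proof of Corollary 1:* With parameter $q$, the problem of Definition 2 is $\mathrm W[1]$-hard (Abboud et al., 2014). Take $\varepsilon=1/(12q+12)$ in construction (b). It produces at most $q^{2q+2}$ instances, each of encoding length $q^{O(1)}k^3$. Such an algorithm would therefore solve $q$-SUM in time $f'(q)k^{O(1)}$ for a computable $f'$. $\square$
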